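# A fractional block-decomposition method for convex two-player Nash equilibrium problems with optimal high-accuracy complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study two-player composite Nash equilibrium problems that are *convex*, meaning that each smooth loss is concave in the opponent's variable and the sum of the losses is convex. Let $L_{xx},L_{yy},L_{xy}$ be the block Lipschitz constants, and let $R=D/\rho$, where $D$ bounds the initial distance to an equilibrium and $\rho$ is the residual tolerance. We present a block-decomposition method in which the players use fractional differences of orders $5/3$ and $1/3$. For $R$ above an explicit threshold, it needs $\mathcal O(N_x)$ and $\mathcal O(N_y)$ gradient and resolvent evaluations from the two players whenever
$$\min\{N_x,N_y\}\ge L_{xy}R,\qquad N_xN_y\ge L_{xy}\sqrt{L_{xx}L_{yy}}\,R^2 .$$
This improves the bound of He and Monteiro, under the same hypotheses, by a polynomial factor when one diagonal constant is much larger than the other two constants. We prove that these conditions are necessary, up to absolute constants, for deterministic methods that query each player's own partial gradient in high dimension. We also prove that they are not sufficient for games that are only monotone. For composite saddle-point problems, we determine the attainable pairs $(N_x,N_y)$, up to absolute constants, at every accuracy.

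**Keywords:** Nash equilibrium, saddle point, block decomposition, hybrid proximal extragradient, fractional differences, oracle complexity.

**AMS subject classifications:** 90C60, 90C25, 91A10, 47H05, 65K10.

## 1 Introduction

The proximal point method looks for a zero of a maximal monotone operator $T$ by solving a sequence of inclusions $0\in T(z)+\mu(z-w)$. The hybrid proximal extragradient (HPE) method [19] allows a relative error in each of them. When $T$ has two blocks, the block-decomposition (BD) framework of [14] meets the error criterion by treating one block at a time. This paper asks how cheaply such steps can solve a two-player game, and how the work can be divided between the players.

Let $g_1,g_2$ be proper closed convex functions with domains $X,Y$, and let $\Psi_1,\Psi_2$ be differentiable. In the composite Nash equilibrium (CNE) problem, the first player minimizes $\Psi_1(\cdot,y)+g_1$ and the second minimizes $\Psi_2(x,\cdot)+g_2$. We call the problem *convex* if $\Psi_1(x,\cdot)$ and $\Psi_2(\cdot,y)$ are concave and $\Psi_1+\Psi_2$ is convex. The case $\Psi_1=-\Psi_2$ is the convex-concave composite saddle-point (CSP) problem. The equilibria are the solutions $z=(x,y)$ of
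$$0\in T(z):=F(z)+\partial g_1(x)\times\partial g_2(y),\qquad F=(F_1,F_2):=(\nabla_x\Psi_1,\nabla_y\Psi_2).\tag{1}$$

Let $L_{xx}$ and $L_{xy}$ be Lipschitz constants of $F_1$ in $x$ and in $y$, and let $L_{yy}$ be one of $F_2$ in $y$. Let $d_0$ be the initial distance to the solution set. For convex CNE problems, He and Monteiro [3, Theorem 4.1 and Corollary 4.2] obtain a $(\rho,\varepsilon)$-Nash equilibrium with
$$\mathcal O\left(\Big[1+\sqrt{1+L_{xx}/L_{xy}}\,\log(1+L_{xx}/L_{xy})\Big]L_{xy}\max\{d_0^2/\varepsilon,\ d_0/\rho\}\right)\tag{2}$$
evaluations by the first player. The second player's bound has $L_{yy}$ in place of $L_{xx}$.

Our main result (Theorem 4.1 and Corollary 4.2) has the same hypotheses. Let $D\ge d_0$ and $R:=D/\rho$, and define
$$\Gamma:=(1+L_{xy}R)^{1/6}\ \text{ for convex CNE problems},\qquad \Gamma:=1\ \text{ for CSP problems}.$$
For any $N_x,N_y\ge1$ such that
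$$N_x\ge L_{xy}R+\Gamma\sqrt{L_{xx}R},\qquad N_y\ge L_{xy}R+\Gamma\sqrt{L_{yy}R},\qquad N_xN_y\ge L_{xy}\sqrt{L_{xx}L_{yy}}\,R^2,\tag{3}$$
we compute $z$ and $v\in T(z)$ with $\|v\|\le\rho$ using $\mathcal O(N_x)$ evaluations by the first player and $\mathcal O(N_y)$ by the second. Such a pair gives a $(\rho,\varepsilon)$-Nash equilibrium for every $\varepsilon\ge0$. With $L:=\max\{L_{xx},L_{yy}\}$, equal budgets give the total
$$\mathcal O\left(1+\Big[L_{xy}+(L_{xx}L_{yy})^{1/4}L_{xy}^{1/2}\Big]R+\Gamma\sqrt{LR}\right).\tag{4}$$
In the term of order $1/\rho$, the larger diagonal constant is therefore replaced by the geometric mean of the two, and the logarithm disappears.

We also show that (3) with $\Gamma=1$ is necessary, up to absolute constants, for deterministic methods that query $F_1$ and $F_2$ in high dimension (Theorem 5.3). This determines the attainable budgets for CSP problems at every accuracy. It determines them for convex CNE problems whenever
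$$L_{xy}R\ge(1+L/L_{xy})^{3/2}.\tag{5}$$
At lower accuracy, our bounds for convex CNE problems differ by at most a factor $\mathcal O(\Gamma)$. We do not close this gap.

For example, let $L_{yy}=L_{xy}=1$, $L_{xx}=L\gg1$ and $R\ge L^{3/4}$. The bound (2) is at least of order $L^{1/2}\log(L)\,R$ when $D=d_0$, whereas the optimal total is $\Theta(L^{1/4}R)$. If convexity of the game is weakened to monotonicity of $F$, then $\Omega(L^{1/2}R)$ evaluations are needed (Proposition 5.5). Hence (4) cannot follow from a result on general monotone games in this oracle model.

The method rests on the fact that a BD step can use different proximal weights $\alpha,\beta$ for the two players, provided that $\sqrt{\alpha\beta}$ exceeds a multiple of $L_{xy}$. Unequal weights move work from one player to the other, but they slow the usual HPE iteration down. We avoid the slowdown by replacing the first-order difference $z_k-z_{k-1}$ of the proximal point method with differences of order $5/3$ in one block and $1/3$ in the other.

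Section 2 states the assumptions and constructs weighted BD steps. Section 3 analyzes the fractional method on a regularized problem. Section 4 gives the complete algorithm and its complexity, and Section 5 proves the lower bounds. Two technical proofs are deferred to the appendices.

### 1.1 Previous most related works

Convex games in the above sense appear in [4] and, as socially concave games, in [2]. The closest result for this class with separate block constants is (2). Luo, Rodomanov and Stich [10] give a decoupled method for saddle-point problems and games that solves its block subproblems by residual minimization. Their bound on the number of rounds grows when the block weights are unbalanced [10, Remark 2]. Luo, Stich and Chatterjee [11] accelerate strongly monotone games in which the sum of the losses has a small smoothness constant. We make no such smallness assumption.

Much more is known in the zero-sum case [5, 8, 20]. For smooth, unconstrained, strongly convex-concave problems, Podlipnova et al. [17] determine the optimal number of gradient evaluations when both partial gradients are counted together. Their bound contains the geometric-mean term of (4), and their method regularizes the players at different scales. Thus the form of (4) is already known for zero-sum problems. To our knowledge, its validity for non-zero-sum convex games and the lower bound on $N_xN_y$ are new. From [17] we take the idea of a nonlinear link whose derivatives in two distant variables vanish when both are zero.

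Regularized HPE methods were studied in [12]. Our way of turning distance bounds into residual bounds is a form of recursive regularization [1, 6]. Section 3 follows the multiplier method of Zames and Falb [21] (see also [13]), which was applied to optimization algorithms in [7]. Fractional backward differences are classical [9].

### 1.2 Notation and basic definitions

The variables $x,y$ lie in finite-dimensional inner product spaces, and superscripts $x,y$ denote blocks. For a positive definite $\Lambda$, let $\|z\|_\Lambda^2:=\langle\Lambda z,z\rangle$. We write $t_+:=\max\{t,0\}$ and denote the projection onto $\Omega$ by $P_\Omega$. The letter $C$ stands for an absolute constant that may change from line to line.

For sequences indexed by $\mathbb Z$, inner products and norms are those of $\ell_2$. We write
$$(\Delta u)_k:=u_k-u_{k-1},\qquad \hat u(\omega):=\sum_k u_ke^{-ik\omega},\qquad s=s(\omega):=|1-e^{-i\omega}|.$$

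## 2 Weighted BD steps for CNE problems

The first subsection lists our assumptions. The second constructs the basic step used by all later algorithms.

### 2.1 Assumptions

The set $Z:=X\times Y$ is closed, and (1) has a solution. The following conditions carry the labels they have in [3].

**A.1** $\Psi_1,\Psi_2$ are differentiable on a closed convex set $\Omega_x\times\Omega_y\supseteq Z$.

**A.2** $F_1(x,\cdot)$ is $L_{xy}$-Lipschitz on $\Omega_y$ for each $x\in\Omega_x$, where $L_{xy}>0$.

**A.3′** On $Z$, the functions $\Psi_1(x,\cdot)$ and $\Psi_2(\cdot,y)$ are concave, and $\Psi_1+\Psi_2$ is convex.

**A.4** $F_1(\cdot,y)$ is $L_{xx}$-co-coercive on $\Omega_x$ for each $y\in\Omega_y$.

**A.5** $F_2(x,\cdot)$ is $L_{yy}$-co-coercive on $\Omega_y$ for each $x\in\Omega_x$.

Here a map $G$ is $L$-co-coercive if $\|G(z)-G(z')\|^2\le L\langle G(z)-G(z'),z-z'\rangle$. An *$x$-evaluation* is an evaluation of $F_1$, of a resolvent of $\partial g_1$, or of $P_{\Omega_x}$. A *$y$-evaluation* is defined likewise.

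Three consequences will be used. First, A.1 and A.3′ imply that $F$ is monotone on $Z$ [3, Proposition A.1].

Second, the component of $F$ parallel to the affine hull of $Z$ is continuous on $Z$. For $F_1$ this follows from A.2 and A.4. For $y,y'\in Y$, A.5 shows that $\langle F_2(x,y),y'-y\rangle$ is a limit of difference quotients of $\Psi_2$, uniformly in $x$. It is therefore continuous in $x$, and A.5 then gives joint continuity. Removing the orthogonal component of $F$ does not change $T$. Hence $T$ is maximal monotone by the standard results of [18] on continuous monotone maps and on sums.

Third, adding a linear function and a nonnegative multiple of $\|\cdot\|^2$ to each $g_i$ changes neither the assumptions nor the cost of a resolvent. We call the operators obtained from (1) in this way *admissible*. They need not have a zero.

### 2.2 Approximate proximal steps

Let $\mu>0$ and $\sigma\in(0,1/2]$. We call $(z,v)$ a *$(\mu,\sigma)$-pair for $(T,w)$* if
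$$v\in T(z),\qquad \|v+\mu(z-w)\|\le\sigma\mu\|z-w\|.$$

**Lemma 2.1.** *Let $T$ be maximal monotone.*

*(a) If $(z,v)$ is a $(\mu,\sigma)$-pair for $(T,w)$ and $0\in T(z^*)$, then $\|v\|\le2\mu\|w-z^*\|$.*

*(b) Let $z^*$ be the zero of $T':=T+\mu(\cdot-w)$. If $v'\in T'(z)$ and $\|v'\|\le\sigma\mu\|w-z^*\|/2$, then $(z,v'-\mu(z-w))$ is a $(\mu,\sigma)$-pair for $(T,w)$.*

*Proof.* (a) Squaring the defining inequality and using monotonicity gives $\|v\|^2\le2\mu\langle v,w-z\rangle\le2\mu\langle v,w-z^*\rangle$.

(b) Strong monotonicity gives $\|z-z^*\|\le\|v'\|/\mu\le\|w-z^*\|/2$. Hence $\|w-z^*\|\le2\|z-w\|$. □

**Lemma 2.2.** *Let $h$ be proper closed convex, and let $\nabla f$ be $\tilde L$-co-coercive on a closed convex set $\Omega\supseteq\operatorname{dom}h$. For fixed $\sigma$, a $(\mu,\sigma)$-pair for $(\nabla f+\partial h,w)$ can be computed with $\mathcal O(1+(\tilde L/\mu)^{1/2})$ gradient, resolvent and projection evaluations.*

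*Proof.* If $\mu\ge\tilde L/\sigma$, take
$$z=(I+\partial h/\mu)^{-1}\big(w-\nabla f(P_\Omega w)/\mu\big),\qquad v=\mu(w-z)+\nabla f(z)-\nabla f(P_\Omega w).$$
This is a $(\mu,\sigma)$-pair because $\|z-P_\Omega w\|\le\|z-w\|$.

Otherwise, let $z^*$ minimize $\phi:=f+h'$, where $h':=h+\frac\mu2\|\cdot-w\|^2$. Started from $w$, the accelerated method of [3, Theorem 3.4] uses $\mathcal O(k)$ evaluations to find $z_k$ with $\phi(z_k)-\phi(z^*)\le\tilde L\|w-z^*\|^2/k^2$. By strong convexity, $\mathcal O((\tilde L/\mu)^{1/2})$ evaluations give $\bar z$ with $\|\bar z-z^*\|\le\sigma\|w-z^*\|/64$.

Now compute recursively a $(16\mu,\sigma)$-pair $(z,v')$ for $(\nabla f+\partial h',\bar z)$. Lemma 2.1(a) gives $\|v'\|\le\sigma\mu\|w-z^*\|/2$, so Lemma 2.1(b) applies. The costs of the successive levels decrease geometrically. □

**Proposition 2.3 (BD step).** *Let $T$ be admissible and $\Lambda=\operatorname{diag}(\alpha I,\beta I)$, where $\alpha,\beta>0$ and $\sqrt{\alpha\beta}\ge2L_{xy}/\sigma$. For every $w$, one can compute $(z,r)$ such that*
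$$r\in T(z),\qquad\|\Lambda^{-1}r+z-w\|_\Lambda\le\sigma\|z-w\|_\Lambda.\tag{6}$$
*For fixed $\sigma$, this takes $\mathcal O(1+\sqrt{L_{xx}/\alpha})$ $x$-evaluations and $\mathcal O(1+\sqrt{L_{yy}/\beta})$ $y$-evaluations.*

*Proof.* Let $y'=P_{\Omega_y}w^y$. By Lemma 2.2, compute an $(\alpha,\sigma/2)$-pair $(x,a)$ for $(F_1(\cdot,y')+\partial g_1,w^x)$. Then compute a $(\beta,\sigma/2)$-pair $(y,r^y)$ for $(F_2(x,\cdot)+\partial g_2,w^y)$. Set $r^x=a+F_1(x,y)-F_1(x,y')$. By A.2, the square of the left side of the inequality in (6) is at most
$$\frac{\sigma^2\alpha}2\|x-w^x\|^2+\Big(\frac{2L_{xy}^2}{\alpha}+\frac{\sigma^2\beta}4\Big)\|y-w^y\|^2\le\sigma^2\|z-w\|_\Lambda^2.\qquad\square$$

## 3 A fractional method for the regularized problem

This section shows how to approach the zero of $T+\mu(\cdot-w)$ with $\mathcal O(L_{xy}/\mu)$ BD steps whose weights are very unequal. We first derive an inequality for sequences in the graph of $T$, and then present the method. From now on,
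$$\gamma:=2/3\ \text{ for convex CNE problems},\qquad\gamma:=1\ \text{ for CSP problems}.$$

### 3.1 An inequality for convex games

For a probability sequence $p$ on $\mathbb Z$, define
$$(\mathcal Pu)_k:=\Big(\sum_jp_ju^x_{k-j},\ \sum_jp_ju^y_{k+j}\Big),\qquad m(\omega):=1-\hat p(\omega).$$
The two blocks are averaged in opposite directions of time. Thus $I-\mathcal P$ has symbol $m$ on the first block and $\overline m$ on the second. The next result, proved in Appendix A, is the only place where A.3′ is used for more than monotonicity.

**Proposition 3.1.** *There is a probability sequence $p$, depending only on $\gamma$, with the following properties.*

*(a) If $z_0\in Z$, $u\in\ell_1$, and $z_0+u_k\in Z$ for all $k$, then*
$$\sum_k\langle F(z_0+u_k)-F(z_0),\ u_k-(\mathcal Pu)_k\rangle\ge0 .$$

*(b) If $\gamma=1$, then $m=1-e^{-i\omega}$. If $\gamma=2/3$, then for $0<\omega\le\pi$,*
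$$s/C\le|m|\le Cs,\qquad\max\{0,\ \pi/3-2\omega/3\}\le\arg m\le\pi/3.$$

Since $\mathcal P$ involves future terms, we need a version for finite sequences. It also covers the nonsmooth terms.

**Lemma 3.2.** *Let $T$ be admissible, let $t_k\in T(z_k)$ for $k=0,\dots,H$, and let $\nu>0$. Put $\mathcal M:=(1+\nu)I-\mathcal P$. There is $u\in\ell_1$ such that*
$$u_k=0\ \ (k\le0),\qquad u_k=z_k-z_0\ \ (1\le k\le H),\qquad(\mathcal Mu)_k=0\ \ (k>H),$$
*and it satisfies $\sum_{k=1}^H\langle t_k-t_0,(\mathcal Mu)_k\rangle\ge0$.*

*Proof.* Fix the entries with $k\le H$. Starting from zero, iterate $u_k\leftarrow(\mathcal Pu)_k/(1+\nu)$ simultaneously for all $k>H$. This is a contraction in the sum of the two block $\ell_1$ norms. It preserves $z_0+u_k\in Z$ because $Z$ is a product of closed convex sets. Let $u$ be the limit.

By Proposition 3.1(a) and monotonicity, $\sum_k\langle F(z_0+u_k)-F(z_0),(\mathcal Mu)_k\rangle\ge0$. Only the terms with $1\le k\le H$ can be nonzero.

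It remains to treat the subgradients $a_k:=t^x_k-F_1(z_k)\in\partial g_1(x_k)$. The function $\phi(\xi):=g_1(x_0+\xi)-g_1(x_0)-\langle a_0,\xi\rangle$ is closed, convex, nonnegative, and zero at the origin. Jensen's inequality gives
$$(1+\nu)\,\phi\big((\mathcal Pu)^x_k/(1+\nu)\big)\le\sum_jp_j\phi(u^x_{k-j}).\tag{7}$$
The same inequality shows, by induction, that $\sum_{k>H}\phi(u^x_k)\le\nu^{-1}\sum_{k\le H}\phi(u^x_k)$ throughout the iteration. This bound passes to the limit by lower semicontinuity and Fatou's lemma.

The numbers $\delta_k:=(1+\nu)\phi(u^x_k)-\sum_jp_j\phi(u^x_{k-j})$ are therefore summable, with sum $\nu\sum_k\phi(u^x_k)\ge0$. We have $\delta_k\le0$ for $k\le0$ and, by (7), for $k>H$. For $1\le k\le H$, the subgradient inequality and (7) give $\langle a_k-a_0,(\mathcal Mu)^x_k\rangle\ge\delta_k$. Hence these inner products have a nonnegative sum. The argument for $g_2$ is the same, with $p$ reversed. □

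### 3.2 The method and its convergence

For $n\ge1$, consider the operator on sequences
$$\Pi:=\mu\operatorname{diag}\big((I+n\Delta)^{1+\gamma},\ (I+n\Delta)^{1-\gamma}\big).$$
Explicitly, $(\Pi u)_k=\sum_{j\ge0}\Pi_ju_{k-j}$, where the block of $\Pi_j$ with exponent $\kappa=1\pm\gamma$ is multiplication by
$$\mu(1+n)^\kappa\binom\kappa j\Big(-\frac n{1+n}\Big)^j .$$
These coefficients are summable. The BD steps will use the weights
$$\Lambda:=\Pi_0,\qquad\text{that is,}\qquad\alpha=\mu(1+n)^{1+\gamma},\quad\beta=\mu(1+n)^{1-\gamma}.\tag{8}$$
For an integer $K\ge1$, let $\chi_k$ equal $0$ for $k\le0$ and $k\ge3K$, equal $1$ for $K\le k\le2K$, and be affine on the two remaining intervals.

**Algorithm 1: a fractional BD method**

0) Let an admissible $T$, a point $w$, $\mu\in(0,4L_{xy})$, $\sigma\in(0,1/2]$, $K$, and a pair with $v_0\in T(z_0)+\mu(z_0-w)$ be given. Set $n=2L_{xy}/(\sigma\mu)$, $t_0=v_0-\mu(z_0-w)$, $f_0=0$ and $k=1$.

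1) Set
$$\tilde t_k=t_0-\chi_kv_0-f_{k-1},\qquad\tilde z_k=z_0+\Lambda^{-1}\Big(f_{k-1}-\sum_{j=1}^{k-1}\Pi_j\bar u_{k-j}\Big).$$

2) Compute $(z_k,r_k)$ by a BD step for the operator $T-\tilde t_k$, with center $\tilde z_k$, weights $\Lambda$ and tolerance $\sigma$.

3) Set $f_k=f_{k-1}-r_k$ and $\bar u_k=\tilde z_k-z_0-\Lambda^{-1}r_k$. If $k=2K$, output $\bar z=K^{-1}\sum_{j=K+1}^{2K}z_j$. Otherwise increase $k$ by one and return to step 1.

**end**

Note that $n>1$ and $\sqrt{\alpha\beta}\ge2L_{xy}/\sigma$, so step 2 is well defined. Step 1 uses the stored history but requires no evaluations.

The block of $\Pi$ with exponent $\kappa$ has symbol $\mu\varphi^\kappa$, where $\varphi:=1+n(1-e^{-i\omega})$ and $1\le|\varphi|\le2(1+n)$. Define
$$E_{1+\gamma}:=\operatorname{Re}(\varphi^{1+\gamma}\overline m),\qquad E_{1-\gamma}:=\operatorname{Re}(\varphi^{1-\gamma}m).$$
The following scalar estimates are proved in Appendix B.

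**Lemma 3.3.** *For $\kappa=1\pm\gamma$, $n\ge1$ and all $\omega$:*

*(a) $s^2|\varphi|^\kappa\le CE_\kappa$;*

*(b) $1-\operatorname{Re}\varphi^\kappa\le CnE_\kappa$;*

*(c) $|\varphi^\kappa-1|\le Cns|\varphi|^{\kappa-1}$ and $|\varphi|^{2\kappa-2}\le C(1+nE_\kappa)$.*

**Theorem 3.4.** *There are absolute constants $\sigma_0\in(0,1/2]$ and $C_0\ge1$ with the following property. If $\sigma=\sigma_0$ and $K\ge C_0n$, then the output of Algorithm 1 and the zero $z^*$ of $T+\mu(\cdot-w)$ satisfy*
$$\|\bar z-z^*\|^2\le C_0\,\frac nK\,\frac{\|v_0\|^2}{\mu^2}.$$

*Proof.* For the analysis, continue the iteration for all $k\ge1$. Put
$$u_k:=z_k-z_0,\qquad \eta_k:=u_k-\bar u_k,\qquad t_k:=\tilde t_k+r_k\in T(z_k),$$
and let $u,\bar u,\eta,f$ vanish for $k\le0$. Steps 1 and 3 give
$$f=\Pi\bar u,\qquad t_k-t_0=-f_k-\chi_kv_0 .\tag{9}$$
Since $\eta_k=z_k-\tilde z_k+\Lambda^{-1}r_k$ and $r_k=-(\Delta f)_k$, inequality (6) implies
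$$\|\eta_k\|_\Lambda\le2\sigma\|(\Delta f)_k\|_{\Lambda^{-1}}.\tag{10}$$
Let $\nu:=1/K$ and $V:=\|v_0\|/\mu$. By Lemma 3.3(a), the formula
$$\mathcal E(a)^2:=\frac\mu{2\pi}\int_{-\pi}^{\pi}\Big[(E_{1+\gamma}+\nu)\|\hat a^x\|^2+(E_{1-\gamma}+\nu)\|\hat a^y\|^2\Big]d\omega$$
defines a norm equivalent to that of $\ell_2$.

*Step 1: an energy bound.* Fix $H$. In this step only, replace the entries of $u$ after time $H$ by those of Lemma 3.2, and those of $\eta$ by zero. Redefine $\bar u:=u-\eta$ and $f:=\Pi\bar u$. No entry with $k\le H$ changes, and (10) holds for every $k$. Write $\mathcal E=\mathcal E(\bar u)$.

The sequences $f$ and $\chi$ vanish for $k\le0$, and $\mathcal Mu$ vanishes for $k>H$. Hence Lemma 3.2 and (9) yield
$$\langle f,\mathcal M\bar u\rangle\le-\langle\mathcal M^*f,\eta\rangle-\langle\mathcal M^*(\chi v_0),u\rangle.\tag{11}$$
By Parseval's identity, the left side is the quadratic form in $\bar u$ with symbol $\mu(E_\kappa+\nu\operatorname{Re}\varphi^\kappa)$. By Lemma 3.3(b), it is at least $\mathcal E^2/2$ when $C_0$ is large enough.

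Next,
$$(s+\nu)^2\frac{|\varphi|^{2\kappa}}{(1+n)^{\kappa}}\le C(s+\nu)^2|\varphi|^\kappa\le C(E_\kappa+\nu).$$
The last inequality follows from Lemma 3.3(a) if $s\ge\nu$, and from $|\varphi|\le2$ if $s<\nu$. Together with $|m|\le Cs$ and (10), this gives
$$\|\Delta f\|_{\Lambda^{-1}}+\|\mathcal M^*f\|_{\Lambda^{-1}}\le C\mathcal E,\qquad\|\eta\|_\Lambda\le C\sigma\mathcal E.\tag{12}$$
Since $\Lambda\succeq\mu I$, we also have $\|u\|\le\|\bar u\|+\|\eta\|\le C\sqrt{K/\mu}\,\mathcal E$. Finally,
$$\|\mathcal M^*(\chi v_0)\|\le C\big(\|\Delta\chi\|+\nu\|\chi\|\big)\|v_0\|\le C\mu V/\sqrt K.$$
Thus (11) becomes $\mathcal E^2/2\le C\sigma\mathcal E^2+C\sqrt\mu\,V\mathcal E$. The constants do not depend on $\sigma$, so a small enough $\sigma_0$ gives $\mathcal E\le C\sqrt\mu\,V$.

This bound is uniform in $H$. As $H\to\infty$, the modified sequences converge coordinatewise, and hence weakly in $\ell_2$, to the original ones. By weak lower semicontinuity and (12), the original sequences belong to $\ell_2$ and satisfy
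$$\mathcal E(\bar u)+\|\Delta f\|_{\Lambda^{-1}}+\|\eta\|_\Lambda\le C\sqrt\mu\,V.\tag{13}$$

*Step 2: comparison with exact solutions.* Let $u^*_k$ be the unique solution of
$$t_0-\chi_kv_0-\mu u^*_k\in T(z_0+u^*_k).$$
Then $u_k^*=0$ when $\chi_k=0$, and $u_k^*=z^*-z_0$ when $\chi_k=1$. Nonexpansiveness of the resolvent gives $\|\Delta u^*\|\le V\|\Delta\chi\|=V\sqrt{2/K}$.

By (9) and monotonicity, $\langle\mu u^*-f,u-u^*\rangle\ge0$. With $b:=(\mu I-\Pi)\bar u$, this reads
$$\mu\|u-u^*\|^2\le\mu\langle\eta,u-u^*\rangle+\langle b,\bar u\rangle+\langle b,\eta\rangle-\langle b,u^*\rangle .$$
The first term on the right is at most $\frac\mu2\|u-u^*\|^2+\frac12\|\eta\|_\Lambda^2$. For the others, use Lemma 3.3(b),(c), together with $|\varphi|\ge1$ and $1+nE_\kappa\le K(\nu+E_\kappa)$:
$$\begin{aligned}
\langle b,\bar u\rangle&\le Cn\,\mathcal E(\bar u)^2,\\
|\langle b,\eta\rangle|&\le Cn\|\Delta f\|_{\Lambda^{-1}}\|\eta\|_\Lambda,\\
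|\langle b,u^*\rangle|&\le Cn\sqrt{\mu K}\,\mathcal E(\bar u)\,\|\Delta u^*\|.
\end{aligned}$$
By (13), each of these is at most $Cn\mu V^2$. Hence $\|u-u^*\|^2\le CnV^2$. Averaging over $K<k\le2K$ and enlarging $C_0$ completes the proof. □

## 4 Accelerated BD algorithm for the CNE problem

We now combine Algorithm 1 with HPE iterations and recursive regularization. A parameter $\theta>0$ controls how the work is divided. We describe the case $\theta\ge1$ and set
$$\tau:=L_{xy}\,\theta^{-1/\gamma}.$$
For $\theta<1$, use $1/\theta$ and exchange the roles of the blocks in Section 3. This is legitimate because A.3′ is symmetric in the players and Proposition 2.3 restricts only the product $\alpha\beta$.

**[Frac-BD] A recursive algorithm with input $(T,w,\mu)$, where $T$ is admissible**

0) If $\mu\ge4L_{xy}$, return the result of a BD step with center $w$, $\alpha=\beta=\mu$ and $\sigma=1/2$.

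1) Set $T'=T+\mu(\cdot-w)$ and $(z_0,v_0)=\text{Frac-BD}(T',w,16\mu)$.

2) If $\mu\ge\tau$, compute $\bar z$ by Algorithm 1 with $\sigma=\sigma_0$ and $K=\lceil2^{24}C_0n\rceil$. Otherwise set $w_0=z_0$ and $J=\lceil2^{23}\tau/\mu\rceil$, compute
$$(z_j,v_j)=\text{Frac-BD}(T',w_{j-1},\tau),\qquad w_j=w_{j-1}-v_j/\tau\qquad(j=1,\dots,J),$$
and let $\bar z$ be the average of $z_1,\dots,z_J$.

3) Compute $(z,v')=\text{Frac-BD}(T',\bar z,16\mu)$ and return $(z,v'-\mu(z-w))$.

**end**

**Theorem 4.1.** *Under the assumptions of Subsection 2.1, let $\theta,\rho,D>0$ and $R=D/\rho$, and suppose that (1) has a solution within distance $D$ of $w$. Then Frac-BD$(T,w,1/(2R))$ returns $z$ and $v\in T(z)$ with $\|v\|\le\rho$. It performs*
$$\mathcal O\Big(1+L_{xy}R+\sqrt{L_{xx}L_{xy}/\theta}\;R+\Gamma\sqrt{L_{xx}R}\Big)\quad x\text{-evaluations},$$
$$\mathcal O\Big(1+L_{xy}R+\sqrt{\theta L_{yy}L_{xy}}\;R+\Gamma\sqrt{L_{yy}R}\Big)\quad y\text{-evaluations},$$
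*where $\Gamma=(1+L_{xy}R)^{(1-\gamma)/2}$ and the implied constants are absolute.*

*Proof.* We first show, by induction over the recursion, that each call returns a $(\mu,1/2)$-pair. For step 0 this is Proposition 2.3. Otherwise let $z^*$ be the zero of $T'$. We claim that
$$\|\bar z-z^*\|\le2^{-12}\|v_0\|/\mu.\tag{14}$$
If $\mu\ge\tau$, this is Theorem 3.4. If $\mu<\tau$, the error criterion gives $\|w_j-z_j\|\le\|w_{j-1}-z_j\|$, and therefore
$$\|w_{j-1}-z^*\|^2-\|w_j-z^*\|^2\ge\frac2\tau\langle v_j,z_j-z^*\rangle\ge\frac{2\mu}\tau\|z_j-z^*\|^2 .$$
Summing over $j$ and using $\|z_0-z^*\|\le\|v_0\|/\mu$ proves (14).

Applying Lemma 2.1(a) to steps 3 and 1, we obtain
$$\|v'\|\le32\mu\|\bar z-z^*\|\le2^{-7}\|v_0\|\le\mu\|w-z^*\|/4 .$$
Lemma 2.1(b) completes the induction. For the outermost call, Lemma 2.1(a) gives $\|v\|\le2\mu D=\rho$.

We now count evaluations, taking $\theta\ge1$. If the outermost call stops at step 0, the bounds follow from Proposition 2.3. Otherwise every call has $\mu<64L_{xy}$. Put $\theta_\mu:=\min\{\theta,(L_{xy}/\mu)^\gamma\}$ and
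$$\Phi_x(\mu):=\frac{L_{xy}+\sqrt{L_{xx}L_{xy}/\theta_\mu}}\mu,\qquad\Phi_y(\mu):=\frac{L_{xy}+\sqrt{\theta_\mu L_{yy}L_{xy}}}\mu .$$
Let $\Phi$ be either function, and let $W(\mu)$ be the corresponding worst-case cost of a call. Since $\theta_\mu/16\le\theta_{16\mu}\le\theta_\mu$, we have $\Phi(16\mu)\le\Phi(\mu)/4$.

For $4L_{xy}\le\mu<64L_{xy}$, Proposition 2.3 gives $W(\mu)\le C\Phi(\mu)$. For $\tau\le\mu<4L_{xy}$, step 2 makes $\mathcal O(L_{xy}/\mu)$ BD steps. By (8), their weights satisfy $\alpha=\Theta(L_{xy}\theta_\mu)$ and $\beta=\Theta(L_{xy}/\theta_\mu)$. Hence
$$W(\mu)\le2W(16\mu)+C\Phi(\mu).\tag{15}$$
Summing a geometric series gives $W(\mu)=\mathcal O(\Phi(\mu))$ for $\tau\le\mu<64L_{xy}$.

For $\mu<\tau$, step 2 costs $J\,W(\tau)=\mathcal O(\tau\Phi(\tau)/\mu)=\mathcal O(\Phi(\mu))$. So (15) holds with a larger absolute constant, and again $W(\mu)=\mathcal O(\Phi(\mu))$.

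It remains to set $\mu=1/(2R)$ and use $\theta_\mu\le\theta$ and $\theta_\mu^{-1/2}\le\theta^{-1/2}+(\mu/L_{xy})^{\gamma/2}$. □

**Corollary 4.2.** *Under the assumptions of Theorem 4.1, let $N_x,N_y\ge1$ satisfy (3). For a suitable $\theta$, Frac-BD uses $\mathcal O(N_x)$ $x$-evaluations and $\mathcal O(N_y)$ $y$-evaluations. In particular, it attains the total (4).*

*Proof.* By the last inequality in (3), there is $\theta>0$ with $L_{xx}L_{xy}R^2\le\theta N_x^2$ and $\theta L_{yy}L_{xy}R^2\le N_y^2$. □

We add two remarks. First, if $Z$ is bounded, the sum of the players' possible gains from deviating at $z$ is at most $\rho\operatorname{diam}Z$. This follows from the subgradient inequality.

Second, $D$ need not be known. Run the algorithm with $R=2^j/L_{xy}$ for $j=0,1,\dots$ until $\|v\|\le\rho$. The bounds sum geometrically to those of Theorem 4.1 with $R=\max\{d_0/\rho,1/L_{xy}\}$.

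## 5 Lower complexity bounds

This section shows that the product condition in (3) is necessary, and that A.3′ cannot be replaced by monotonicity.

We consider deterministic algorithms that start at the origin, know $g_1,g_2$ and all constants, and access the losses through $F_1$ and $F_2$. Query points are arbitrary. A pair of positive integers $(N_x,N_y)$ is *attainable* for a class of problems if, in every dimension, some algorithm has the following guarantee. On each problem in the class with a solution of norm at most $D$, it makes at most $N_x$ queries to $F_1$ and $N_y$ queries to $F_2$, and it outputs $z$ with $\operatorname{dist}(0,T(z))\le\rho$. All instances below have $g_1=g_2=0$.

We use the resisting oracle argument of [15] in the following form.

**Lemma 5.1.** *Consider a problem with $g_1=g_2=0$. Suppose that to each finite word $\mathsf w$ in the letters $x,y$ there corresponds a set of coordinates $S(\mathsf w)$, nondecreasing as the word is extended. Suppose that, whenever $z$ is supported in $S(\mathsf w)$, the vectors $F_1(z)$ and $F_2(z)$ are supported in $S(\mathsf wx)$ and $S(\mathsf wy)$, respectively.*

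*Then, in sufficiently large dimension, every algorithm with budgets $(N_x,N_y)$ admits a block-diagonal $Q$ with orthonormal columns such that the following holds. On the losses $\Psi_i\circ Q^\top$, the output $z$ has $Q^\top z$ supported in $S(\mathsf w)$, where $\mathsf w$ lists the types of the queries made.*

*Proof.* Fix a column of $Q$ when its index enters $S$, choosing it orthogonal to the earlier columns and to all queries made so far. At the end, choose the remaining columns orthogonal to the output as well. Adding $N_x+N_y+1$ dimensions to each block makes this possible. Each answer is a block of $QF(Q^\top z)$ and involves only columns fixed by the time it is given. So all answers agree with the final $Q$. □

The embedding preserves the assumptions and the Lipschitz constants. It maps a solution $z^*$ to the solution $Qz^*$, and the residual norm at $z$ is $\|F(Q^\top z)\|$. It therefore suffices to bound $\|F\|$ from below on vectors supported in $S(\mathsf w)$.

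Our main instance is built from a piecewise quadratic link. With $h:=(u-v)-(p-q)$, let
$$\psi(u,v,p,q):=(u-v)q+\tfrac12(p-q)^2+\tfrac12(h-v)_+^2-\tfrac12(-h-q)_+^2-h_+^2+\tfrac12(-h)_+^2 .$$

**Lemma 5.2.** *The gradient of $\psi$ is $26$-Lipschitz, and:*

*(a) $\psi+\frac32(u-v)^2-\frac32(p-q)^2$ is convex in $(u,v)$ and concave in $(p,q)$;*

*(b) $\partial_v\psi=\partial_q\psi=0$ whenever $v=q=0$;*

*(c) $\nabla\psi(u,u,0,0)=0$ for $u\ge0$;*

*(d) $(\partial_p+\partial_q)\psi\ge u-v$.*

*Proof.* The function is continuously differentiable. The Hessians of its first four terms have norms at most $\sqrt2,2,7,7$, and the last two together contribute at most $8$.

In $(u,v)$, the only nonconvex terms are the fourth and fifth. They depend on $u-v$ alone, with second derivatives at least $-1$ and $-2$. In $(p,q)$, the only nonconcave terms are the second, third and sixth. They depend on $p-q$ alone, with second derivatives at most $1$. This proves (a).

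Write $h_-:=(-h)_+$. At $v=q=0$,
$$\partial_v\psi=-2h_+-h_-+2h_++h_-=0,\qquad\partial_q\psi=h+h_++2h_--2h_+-h_-=0,$$
which is (b). At the points in (c), every term has zero gradient. Finally, $(\partial_p+\partial_q)\psi=u-v+(-h-q)_+$. □

**Theorem 5.3.** *If $(N_x,N_y)$ is attainable for the CSP problems satisfying the assumptions of Subsection 2.1, then*
$$L_{xy}R+\sqrt{L_{xx}R}\le8N_x,\qquad L_{xy}R+\sqrt{L_{yy}R}\le8N_y,\qquad L_{xy}\sqrt{L_{xx}L_{yy}}\,R^2\le CN_xN_y.$$

*Proof.* We specify $\Psi=\Psi_1=-\Psi_2$.

*The individual bounds.* These use the usual chain constructions (compare [16]). Fix the constant $x_0=D/\sqrt d$, and consider
$$\Psi=\frac{L_{xx}}8\sum_{i=1}^d(x_{i-1}-x_i)^2\qquad\text{and}\qquad\Psi=\frac{L_{xy}}2\sum_{i=1}^d(x_{i-1}-x_i)y_i .$$
Both have the solution $x_i=x_0$, $y=0$, of norm $D$. Take $S$ to be the first $i$ coordinates of each block. Here $i$ counts the queries to $F_1$ in the first problem and the queries to $F_2$ in the second.

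When $x_d=0$, pairing $\nabla_x\Psi$ with $(1,2,\dots,d)$ in the first problem gives $\|F\|\ge L_{xx}D/(4d^2)$. Pairing $\nabla_y\Psi$ with $(1,\dots,1)$ in the second gives $\|F\|\ge L_{xy}D/(2d)$. Taking $d=N_x+1$ and $d=N_y+1$, respectively, and then exchanging the players, we get
$$\sqrt{L_{xx}R}\le4N_x,\qquad\sqrt{L_{yy}R}\le4N_y,\qquad L_{xy}R\le4\min\{N_x,N_y\}.\tag{16}$$

*The product bound.* By (16), we may assume that $L_{xy}R\ge160$ and $L_{xx}L_{yy}>0$. Set
$$d=\lfloor L_{xy}R/160\rfloor,\qquad n_x=\lfloor2N_x/d\rfloor+1,\qquad n_y=\lfloor2N_y/d\rfloor+1.$$
Then $N_x/n_x+N_y/n_y<d$. By (16), $n_x\le3N_x/d$ and $n_y\le3N_y/d$. Choose positive $\alpha\le L_{xx}/(64n_x^2)$ and $\beta\le L_{yy}/(64n_y^2)$ with
$$64\sqrt{\alpha\beta}=\min\big\{L_{xy},\ \sqrt{L_{xx}L_{yy}}/(n_xn_y)\big\}.$$

The variables are $x_1,\dots,x_{dn_x}$ and $y_0,\dots,y_{dn_y}$, while $x_0:=D/\sqrt{2d}$ is a constant. Put
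$$\tilde x_j:=x_j\ \text{ if }n_x\mid j,\qquad\tilde x_j:=\sqrt{n_x}\,x_j\ \text{ otherwise},\qquad X_i:=x_{in_x},\tag{17}$$
and define $\tilde y_j$ and $Y_i$ likewise. Let
$$\begin{aligned}\Psi:={}&\sum_{i=1}^d\psi\big(\sqrt\alpha X_{i-1},\sqrt\alpha X_i,\sqrt\beta Y_{i-1},\sqrt\beta Y_i\big)\\&+\frac{3\alpha n_x}2\sum_{j=1}^{dn_x}(\tilde x_j-\tilde x_{j-1})^2-\frac{3\beta n_y}2\sum_{j=1}^{dn_y}(\tilde y_j-\tilde y_{j-1})^2 .\end{aligned}$$

By the Cauchy–Schwarz inequality, the quadratic $n_x\sum_j(\tilde x_j-\tilde x_{j-1})^2-\sum_i(X_i-X_{i-1})^2$ is nonnegative, and hence convex. The same holds for $y$. So $\Psi$ is convex-concave by Lemma 5.2(a).

Each variable occurs in at most two links. The block Lipschitz constants are therefore at most $(12n_x^2+52)\alpha$, $(12n_y^2+52)\beta$ and $52\sqrt{\alpha\beta}$. These are within the prescribed bounds, and co-coercivity follows from convexity and smoothness on the whole space. By Lemma 5.2(c), the point with $\tilde x_j=x_0$ and $y=0$ is a solution. Its squared norm is at most $2dx_0^2=D^2$.

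To define $S$, keep counters $(i,j_x,j_y)$, initially zero. Let $S$ contain the $x$-coordinates up to $in_x+j_x$ and the $y$-coordinates up to $in_y+j_y$. A query to $F_1$ increases $j_x$ by one, and a query to $F_2$ increases $j_y$ by one. When $j_x=n_x$ or $j_y=n_y$, the counters become $(i+1,0,0)$.

For $z$ supported in $S$, we have $X_l=Y_l=0$ for all $l>i$. By Lemma 5.2(b),(c), the links contribute nothing to the gradient outside $S$. Each quadratic chain contributes at most its next coordinate. So Lemma 5.1 applies. The final value of $i$ is at most $N_x/n_x+N_y/n_y<d$, and the output has $X_d=0$.

Let $a$ be the vector in the $y$-space with $\tilde a_j=1$ for all $j$, so that $\|a\|^2\le3d$. At the output, Lemma 5.2(d) gives
$$\langle\nabla_y\Psi,a\rangle\ge\sqrt{\alpha\beta}\,(X_0-X_d)=\sqrt{\alpha\beta}\,D/\sqrt{2d}.$$
Hence $\|F\|\le\rho$ forces $64\sqrt{\alpha\beta}\,R\le64\sqrt6\,d<160d$. Since $L_{xy}R\ge160d$, it follows that
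$$\sqrt{L_{xx}L_{yy}}\,R<160\,d\,n_xn_y\le1440\,N_xN_y/d .$$
The bound $d\ge L_{xy}R/320$ completes the proof. □

**Corollary 5.4.** *Up to absolute constant factors in $N_x$ and $N_y$, conditions (3) with $\Gamma=1$ are necessary and sufficient for attainability on CSP problems. If (5) holds, the same is true on convex CNE problems, and the terms $\sqrt{L_{xx}R}$ and $\sqrt{L_{yy}R}$ may be dropped.*

*Proof.* Combine Corollary 4.2 with Theorem 5.3, recalling that CSP problems are convex CNE problems. Under (5),
$$(1+L_{xy}R)^{1/6}\sqrt{LR}\le2\sqrt{L/L_{xy}}\,(L_{xy}R)^{2/3}\le2L_{xy}R.\qquad\square$$

Our last result shows that, without A.3′, no amount of work by the second player removes the first player's dependence on $\sqrt{L_{xx}}$ in the term of order $R$.

**Proposition 5.5.** *Let $\ell:=\min\{L_{yy},L_{xy}\}$, and suppose that $L_{xx}\ge5\ell$ and $\ell R\ge6$. If $(N_x,N_y)$ is attainable for the class in which A.3′ is replaced by monotonicity of $F$, then $N_x\ge\sqrt{L_{xx}\ell}\,R/27$.*

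*Proof.* Let $n_x=\lfloor\sqrt{L_{xx}/(5\ell)}\rfloor$, $d=\lfloor N_x/n_x\rfloor+1$ and $x_0=D/\sqrt{3d}$. Use the notation (17), let $y\in\mathbb R^d$, and put $\delta_i:=X_{i+1}-X_i$. Define
$$\Psi_1=\frac{\ell n_x}2\sum_{j=1}^{dn_x}(\tilde x_j-\tilde x_{j-1})^2+\frac\ell2\sum_{i=1}^d(X_i-y_i)^2,\qquad\Psi_2=\frac\ell2\sum_{i=1}^d(X_i-y_i)^2+\ell\sum_{i=1}^{d-1}y_i\delta_i .$$
Conditions A.2, A.4 and A.5 hold with constants $\ell$, $5\ell n_x^2$ and $\ell$.

To check monotonicity of the affine map $F$, we may set $x_0=0$. Then $\sum_{i=0}^{d-1}X_i\delta_i=\frac12X_d^2-\frac12\sum_{i=0}^{d-1}\delta_i^2$, and so
$$\frac{\langle F(z),z\rangle}\ell\ge\frac12\sum_{i=0}^{d-1}\delta_i^2+\sum_{i=1}^d(y_i-X_i)^2+\sum_{i=1}^{d-1}(y_i-X_i)\delta_i\ge0 .$$

Return to $x_0=D/\sqrt{3d}$. The point with $\tilde x_j=y_i=x_0$ is a solution of norm at most $D$. After $j$ queries to $F_1$, let $S$ contain $x_1,\dots,x_j$ and those $y_i$ with $in_x\le j$. Lemma 5.1 applies, and the output has $X_d=0$.

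Let $a$ have $\tilde a^x_j=\min\{j/n_x,1\}$ and $a^y_i=1$. Then $\|a\|^2\le3d$ and $\langle F(z),a\rangle=\ell(X_d-x_0)$. Thus $\|F\|\le\rho$ forces $d\ge\ell R/3$. We conclude that $N_x\ge n_x(d-1)\ge n_x\ell R/6\ge\sqrt{L_{xx}\ell}\,R/27$. □

## References

[1] Z. Allen-Zhu, *How to make the gradients small stochastically: even faster convex and nonconvex SGD*, NeurIPS, 2018.

[2] E. Even-Dar, Y. Mansour, and U. Nadav, *On the convergence of regret minimization dynamics in concave games*, STOC, 2009.

[3] Y. He and R. D. C. Monteiro, *Accelerating block-decomposition first-order methods for solving composite saddle-point and two-player Nash equilibrium problems*, SIAM J. Optim., 25 (2015). Numbering refers to the manuscript revised July 19, 2015.

[4] A. Juditsky, A. Nemirovski, and C. Tauvel, *Solving variational inequalities with stochastic mirror-prox algorithm*, Stochastic Systems, 1 (2011).

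[5] D. Kovalev and A. Gasnikov, *The first optimal algorithm for smooth and strongly-convex-strongly-concave minimax optimization*, NeurIPS, 2022.

[6] G. Lan, Y. Ouyang, and Z. Zhang, *Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization*, preprint, 2023.

[7] L. Lessard, B. Recht, and A. Packard, *Analysis and design of optimization algorithms via integral quadratic constraints*, SIAM J. Optim., 26 (2016).

[8] T. Lin, C. Jin, and M. I. Jordan, *Near-optimal algorithms for minimax optimization*, COLT, 2020.

[9] C. Lubich, *Discretized fractional calculus*, SIAM J. Math. Anal., 17 (1986).

[10] R. Luo, A. Rodomanov, and S. U. Stich, *Efficient gradient methods for distributed saddle problems*, arXiv:2605.18604.

[11] R. Luo, S. U. Stich, and K. Chatterjee, *Monotone near-zero-sum games: a generalization of convex-concave minimax*, preprint, 2025.

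[12] M. Marques Alves, R. D. C. Monteiro, and B. F. Svaiter, *Regularized HPE-type methods for solving monotone inclusions with improved pointwise iteration-complexity bounds*, arXiv:1509.02255.

[13] A. Megretski and A. Rantzer, *System analysis via integral quadratic constraints*, IEEE Trans. Automat. Control, 42 (1997).

[14] R. D. C. Monteiro and B. F. Svaiter, *Iteration-complexity of block-decomposition algorithms and the alternating direction method of multipliers*, SIAM J. Optim., 23 (2013).

[15] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[16] Y. Ouyang and Y. Xu, *Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems*, Math. Program., 185 (2021).

[17] I. Podlipnova, I. Dorofeev, Y. Dorn, N. T. Nguyen, I. Fomin, and A. Gasnikov, *Optimal oracle complexity of saddle-point problems with nonlinear coupling*, arXiv:2612.50851.

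[18] R. T. Rockafellar, *On the maximality of sums of nonlinear monotone operators*, Trans. Amer. Math. Soc., 149 (1970).

[19] M. V. Solodov and B. F. Svaiter, *A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator*, Set-Valued Anal., 7 (1999).

[20] Y. Wang and J. Li, *Improved algorithms for convex-concave minimax optimization*, NeurIPS, 2020.

[21] G. Zames and P. L. Falb, *Stability conditions for systems with monotone and slope-restricted nonlinearities*, SIAM J. Control, 6 (1968).

## A Proof of Proposition 3.1

Only the component of $F$ parallel to the affine hull of $Z$ enters (a). We may therefore assume that $Z$ has nonempty interior and that $F$ is continuous. By truncation in $\ell_1$, it suffices to treat finitely supported $u$.

**The case $\gamma=1$.** Take $p_1=1$ and write $z_k=z_0+u_k$. Convexity and concavity give
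$$\langle F_1(z_k),x_k-x_{k-1}\rangle+\langle F_2(z_k),y_k-y_{k+1}\rangle\ge\Psi_1(x_k,y_{k+1})-\Psi_1(x_{k-1},y_k).$$
The right side telescopes to zero. Since $\sum_k(u-\mathcal Pu)_k=0$, statement (a) follows.

From now on $\gamma=2/3$.

**The sequence $p$.** For $\omega\in\mathbb R$, let
$$M(\omega):=\frac{|\omega|+i\sqrt3\,\omega}{4\pi}=\frac{|\omega|}{2\pi}\,e^{i\operatorname{sgn}(\omega)\pi/3}.$$
For $t>0$, $e^{-tM}$ is the Fourier transform of a shifted Cauchy density. Hence $(1+M)^{-1}=\int_0^\infty e^{-t}e^{-tM}dt$ is the transform of a probability density $q$. Define the probability sequence
$$p_j:=\int_0^1\!\!\int_0^1q(j+t-t')\,dt\,dt' .$$

**Proof of (a).** We first reduce to smooth losses. Let $\varrho$ be a smooth probability density with compact support in the interior of $Z$. The functions
$$z\mapsto(1-\epsilon)^{-1}\int\Psi_i\big((1-\epsilon)z+\epsilon z'\big)\varrho(z')\,dz'$$
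are smooth near $Z$ and satisfy A.3′. Their associated maps converge to $F$ uniformly on compact subsets of $Z$ as $\epsilon\downarrow0$. So we may assume that $\Psi_1,\Psi_2$ are smooth.

At a point of $Z$, write the Jacobian $J$ of $F$ in blocks $J_{xx},J_{xy},J_{yx},J_{yy}$, and let $B:=J_{xy}^\top+J_{yx}$. The diagonal blocks are symmetric. Moreover,
$$\mathcal Q(\xi,\zeta):=\langle J_{xx}\xi,\xi\rangle+2\langle B\xi,\zeta\rangle+\langle J_{yy}\zeta,\zeta\rangle\ge0.\tag{18}$$
Indeed, $\mathcal Q$ is the quadratic form of $\nabla^2(\Psi_1+\Psi_2)-\operatorname{diag}(\nabla^2_{xx}\Psi_2,\nabla^2_{yy}\Psi_1)$, which is positive semidefinite by A.3′.

Let $\mathbf u(t):=u_{\lceil t\rceil}$ and $U:=(q*\mathbf u^x,\ q(-\,\cdot)*\mathbf u^y)$. Then $U\in H^1(\mathbb R)$ and $\int_{k-1}^kU=(\mathcal Pu)_k$. Let $W(t,h)$, $h\ge0$, be the harmonic extension of $U$ given by the Poisson kernel.

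Each block of $W$ is an average of the corresponding blocks of the $u_k$. Hence $z_0+W$ stays in a compact convex subset of $Z$. The map $h\mapsto W(\cdot,h)$ is continuous into $H^1$ and tends to zero as $h\to\infty$. For $h>0$, it is smooth into every Sobolev space $H^l$. The operator $-\partial_h$ acts on $W$ with symbol $|\omega|$. With $\Sigma:=\operatorname{diag}(I,-I)$, the definition of $U$ thus gives
$$4\pi(\mathbf u-U)=\big(\sqrt3\,\Sigma W_t-W_h\big)\big|_{h=0}.\tag{19}$$

Put $G(\xi):=F(z_0+\xi)-F(z_0)$ and
$$\mathcal I(h):=\int_{\mathbb R}\big\langle G(W),\ \sqrt3\,\Sigma W_t-W_h\big\rangle\,dt .$$
The map $G$ is Lipschitz on the relevant compact set and $G(0)=0$. So $\mathcal I$ is continuous on $[0,\infty)$ and vanishes at infinity.

For $h>0$, write $a=W_h$ and $b=W_t$. Differentiate, use $W_{hh}=-W_{tt}$, and integrate by parts in $t$. This gives
$$-\mathcal I'(h)=\int_{\mathbb R}\Big[\langle Ja,a\rangle+\langle Jb,b\rangle+\sqrt3\big(\langle Jb,\Sigma a\rangle-\langle Ja,\Sigma b\rangle\big)\Big]dt .$$
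By symmetry of the diagonal blocks,
$$\langle Jb,\Sigma a\rangle-\langle Ja,\Sigma b\rangle=\langle Ba^x,b^y\rangle-\langle Bb^x,a^y\rangle.$$
The integrand therefore equals
$$\mathcal Q\Big(a^x,\frac{a^y+\sqrt3\,b^y}2\Big)+\mathcal Q\Big(b^x,\frac{b^y-\sqrt3\,a^y}2\Big),$$
which is nonnegative by (18). Hence $\mathcal I(0)\ge0$. By monotonicity of $G$ and (19),
$$\sum_k\langle G(u_k),u_k-(\mathcal Pu)_k\rangle=\int\langle G(\mathbf u),\mathbf u-U\rangle\ge\int\langle G(U),\mathbf u-U\rangle=\frac{\mathcal I(0)}{4\pi}\ge0 .$$

**Proof of (b).** The $p_j$ are the values at the integers of the convolution of $q$ with $(1-|t|)_+$. Let $\omega_j:=\omega+2\pi j$. Fourier inversion and periodization, together with $\sum_js^2/\omega_j^2=1$, give
$$m(\omega)=\sum_{j\in\mathbb Z}\frac{s^2}{\omega_j^2}\,\frac{M(\omega_j)}{1+M(\omega_j)}.$$
Let $\varpi:=e^{i\pi/3}$ and $r:=\omega/(2\pi)\in(0,1/2]$. Since $\varpi+\overline\varpi=1$, for $t>0$ we have
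$$\frac1{t^2}\,\frac{t\varpi}{1+t\varpi}=A_1(t)\varpi+A_0(t)\overline\varpi,\qquad A_0(t):=\frac1{1+t+t^2},\quad A_1(t):=\Big(1+\frac1t\Big)A_0(t).$$
Thus $m=\frac{s^2}{4\pi^2}(P\varpi+Q\overline\varpi)$, where
$$P=\sum_{j\ge0}\big[A_1(j+r)+A_0(j+1-r)\big],\qquad Q=\sum_{j\ge0}\big[A_0(j+r)+A_1(j+1-r)\big].$$
The function $A_1-A_0$ is decreasing, so $0\le Q\le P$. This gives $0\le\arg m\le\pi/3$. Since $P=\Theta(1/r)$ and $s=\Theta(r)$, it also gives $|m|=\Theta(s)$.

It remains to prove $\arg m\ge\pi/3-2\omega/3$ when $\omega\le\pi/2$, that is, when $r\le1/4$. For $j\ge1$, both $A_0(j+r)$ and $A_1(j+1-r)\le(j+1-r)^{-2}$ are at most $1/(j(j+1))$. Therefore
$$Q\le1+A_1(3/4)+2=3+\tfrac{112}{111}<4.01 .$$
Next,
$$P-Q/2=\sum_{j\ge0}\big[(A_1-A_0/2)(j+r)+(A_0-A_1/2)(j+1-r)\big].$$
The only negative term is $(A_0-A_1/2)(1-r)\ge-0.08$, and it is outweighed by $(A_1-A_0/2)(1+r)\ge0.34$. Hence
$$P-Q/2\ge(A_1-A_0/2)(r)=\frac{1+r/2}{r(1+r+r^2)}\ge\frac6{7r}.$$
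We conclude that
$$\frac\pi3-\arg m=\arctan\frac{\sqrt3\,Q/2}{P-Q/2}\le4.06\,r\le\frac{4\pi r}3=\frac{2\omega}3 .\qquad\square$$

## B Proof of Lemma 3.3

By conjugate symmetry and continuity, we may take $0<\omega\le\pi$. Note that $|\varphi-1|=ns$ and $\operatorname{Re}\varphi=1+ns^2/2$.

The first inequality in (c) holds for every $\kappa\in[0,2]$. If $|\varphi|\le2$, integrate the derivative of $\zeta^\kappa$ along the segment from $1$ to $\varphi$. If $|\varphi|>2$, use $ns\ge|\varphi|/2$ and $|\varphi^\kappa-1|\le2|\varphi|^\kappa$.

Suppose first that $\gamma=1$. Then $\varphi=1+nm$ and $\operatorname{Re}m=s^2/2$, so
$$E_0=s^2/2,\qquad E_2=s^2(1+4n+n^2s^2)/2,\qquad|\varphi|^2=1+ns^2+n^2s^2 .$$
The claims for $\kappa=0$ are immediate. For $\kappa=2$, we have $s^2|\varphi|^2\le2E_2$, $\ 1-\operatorname{Re}\varphi^2\le n^2s^2\le nE_2$, and $|\varphi|^2\le1+nE_2$.

Now suppose that $\gamma=2/3$. Let $\vartheta:=\pi/2-\arg\varphi$. Since $0\le\arg\varphi\le\arg(1-e^{-i\omega})=(\pi-\omega)/2$, we have $\omega/2\le\vartheta\le\pi/2$. By Proposition 3.1(b), both angles
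$$\tfrac53\arg\varphi-\arg m\qquad\text{and}\qquad\tfrac13\arg\varphi+\arg m$$
lie in $[-\pi/3,\ \pi/2-\vartheta/3]$. Their cosines are therefore at least
$$\sin(\vartheta/3)\ge\tfrac13\sin\vartheta=\frac{\operatorname{Re}\varphi}{3|\varphi|}.$$
With $|m|\ge s/C$, this gives, for $\kappa=5/3$ and $\kappa=1/3$,
$$s\,|\varphi|^{\kappa-1}(1+ns^2)\le CE_\kappa.\tag{20}$$

Statement (a) follows from (20) and $s|\varphi|\le2(1+ns^2)$. Statement (b) follows from (20) and the first inequality in (c). The second inequality in (c) is trivial if $|\varphi|\le2$. If $|\varphi|>2$, then
$$|\varphi|^{2\kappa-2}\le|\varphi|^\kappa\le2ns|\varphi|^{\kappa-1}\le CnE_\kappa.\qquad\square$$
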